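# THE STRENGTH OF ZERO LIFTED INEQUALITIES IN BLOCK STRUCTURED PACKING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems in which $k$ blocks, each an independence system on the same $n$ items, choose disjoint sets so as to maximize a nonnegative linear function. We ask how well the problem is approximated by the disjointness constraints together with all the inequalities that are zero lifted from at most $r$ blocks. As a function of $k=qr+s$, $0\le s<r$, the worst ratio is exactly $1-(1-r/k)^q(1-s/k)$. As a function of $n$, with $k$ arbitrary, $r=1$ guarantees the ratio $1-1/e$, and $r=o(n)$ gives no asymptotic improvement. For $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1/e$ is fixed, $r=\Theta(n\log(1/\varepsilon))$ is necessary and sufficient to guarantee the ratio $1-\varepsilon$. The guarantees extend to generalized upper bounds, with $n$ replaced by their sum.

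*Key words:* Integer Programming; Block structured problems; Zero lifting; Sparse cutting planes

## 1. Introduction

Felici and Gentile [8] study problems made of blocks that are linked by disjointness constraints. They prove that, if every block admits the empty set and all the singletons, then each facet of a block other than an upper bound remains a facet of the whole problem when it is completed with zeroes. The same argument works for a group of blocks. Zero lifting thus produces a chain of relaxations, the $r$-th of which uses all the facets of all the subproblems with $r$ blocks. In this paper we ask how fast this chain approaches the integer hull when the blocks are independence systems.

Two bounds are available. Fleischer, Goemans, Mirrokni and Sviridenko [10] obtain the ratio $1-(1-1/k)^k$ for $r=1$. The general theorem of Dey, Molinaro and Wang [5, Theorem 11] on cuts supported on prescribed sets of blocks gives the ratio $r/k$. Theorem 2.1 below determines the exact worst case for every $k$ and $r$.

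Our main result, Corollary 2.1, concerns a fixed number $n$ of items and any number of blocks. To guarantee a ratio $1-\varepsilon$ one needs $\Theta(n\log(1/\varepsilon))$ blocks, for $\varepsilon\ge 1/n$ bounded away from $1/e$ from below. For small $\varepsilon$ this is far more than $n$, although no solution has more than $n$ nonempty blocks. The lower bounds use general independence systems, and we do not determine the constant hidden in the $\Theta$.

**Example 1.1.** Take three blocks and six items $y_i,z_i$, with $i\in\mathbb Z_3$. Block $i$ may hold a subset of $\{y_{i-1},y_i\}$, a subset of $\{z_{i-1},z_i\}$, or any single item. It earns 1 for each of the four named items and 0 for the others.

Give the value $1/2$ to the twelve profitable variables. This point satisfies the disjointness constraints and has profit 6. It also satisfies every valid inequality that involves two blocks: its restriction to two blocks is the average of the two solutions in which they take pairs with different letters. However, a solution of profit 6 would need three different letters. Hence the optimum is 5, and the facets of all pairs of blocks give a ratio of at most $5/6$. We shall see that the worst ratio for three blocks and $r=2$ is $7/9$.

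## 2. Approximation theorems

Write $[k]=\{1,\dots,k\}$. Let $P$ be the convex hull of the solutions of

$$x^i\in S_i\quad(i\in[k]),\qquad x^1+\dots+x^k\le\mathbf 1,$$

where each $S_i\subseteq\{0,1\}^n$ is closed under taking subsets and contains all the singletons. We identify sets with their incidence vectors, and we call a block *busy* if it holds some item. For $R\subseteq[k]$, let $P_R$ be the polytope defined in the same way by the blocks in $R$, and let $x^R=(x^i)_{i\in R}$.

**Definition 2.1.** *For $r\ge1$ let*

$$P^{(r)}=\Big\{x:\ \sum_i x^i\le\mathbf 1,\ \ x^R\in P_R\ \text{ whenever } |R|\le r\Big\}.$$

*The ratio $\rho_r(P)$ is the largest $\rho$ such that $\max_P wx\ge\rho\max_{P^{(r)}}wx$ for all $w\ge0$.*

The polytope $P^{(r)}$ is described by the disjointness constraints and the facets of $P$ that involve at most $r$ blocks. Indeed, a facet of $P_R$ other than a disjointness constraint has, for each item $j$, a root that does not use $j$. Giving $j$ to a block outside $R$ yields the additional roots needed for a facet of $P$, as in [8, Theorem 2.1]. Conversely, an inequality that is valid for $P$ and supported on $R$ is valid for $P_R$.

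In the constructions below a block is specified by a list of sets. Its feasible sets are their subsets and all the singletons. An item that occurs in no listed set has profit zero in that block, and such assignments are ignored when we bound an optimum. Items of profit zero can be added to reach a prescribed $n$.

We begin with the dependence on $k$.

**Theorem 2.1.** *Let $1\le r\le k$ and $k=qr+s$ with $0\le s<r$. The infimum of $\rho_r(P)$ over all problems with $k$ blocks is*

$$\gamma(k,r)=1-\Big(1-\frac rk\Big)^{q}\Big(1-\frac sk\Big).$$

*It is approached by problems with identical blocks and unit profits.*

*Proof.* First, we prove that $\rho_r(P)\ge\gamma(k,r)$. Let $x\in P^{(r)}$ and $w\ge0$. Partition the blocks uniformly at random into groups $G_1,\dots,G_{q+1}$ of sizes $r_1=\dots=r_q=r$ and $r_{q+1}=s$. Independently for each group $G$, draw a solution of $P_G$ with expectation $x^G$. As in [10], leave each item only in the most profitable block that has drawn it. The result is a solution of the whole problem.

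Fix an item $j$ and a set $T$ of blocks, and put

$$a=\sum_{i\in T}x^i_j\le1,\qquad X_g=\sum_{i\in T\cap G_g}x^i_j .$$

Within a group at most one block draws $j$. So, given the partition, no block of $T$ draws $j$ with probability $\prod_g(1-X_g)$.

The entries of a uniformly random rearrangement of a fixed vector are negatively associated [13]. In particular, for nonnegative nonincreasing functions of disjoint sets of entries, the expectation of the product is at most the product of the expectations. Hence some block of $T$ draws $j$ with probability at least

$$f(a)=1-\prod_g\Big(1-\frac{a\,r_g}{k}\Big).$$

A product of nonnegative nonincreasing affine functions is convex, so $f$ is concave on $[0,1]$. Since $f(0)=0$, we get $f(a)\ge af(1)=\gamma(k,r)\,a$. Take $T=\{i:w^i_j>\theta\}$ and integrate over $\theta\ge0$. The expected profit of item $j$ is at least $\gamma(k,r)\sum_iw^i_jx^i_j$, as required.

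Second, we show tightness with a variant of the partition systems of [6]. Let $m$ be a multiple of $k$. The items are the words $\omega\in[k]^m$ in which every letter occurs exactly $m/k$ times. Every block has the list

$$A_{t,c}=\{\omega:\omega_t=c\},\qquad t\in[m],\quad c\in[r],$$

and all profits are 1. The point with all entries $1/k$ has profit $n$. It lies in $P^{(r)}$: assign distinct letters $c\le r$ to the blocks of $R$, choose $t$ uniformly, and let the block with letter $c$ hold $A_{t,c}$.

The items of any solution are covered by at most $k$ sets $A_{t,c}$. Grouping these sets by $t$ gives classes of sizes $s_g\le r$ with $\sum_gs_g\le k$. As $m\to\infty$, the letters in any $k$ distinct positions of a random item tend to independent uniform letters, at a rate that does not depend on the positions. So the uncovered fraction is at least $\prod_g(1-s_g/k)-o(1)$.

This product does not increase if we add classes of size 1 until the sizes sum to $k$. It decreases if $0<s_g\le s_h<r$ and we move a unit from $s_g$ to $s_h$. Its minimum is therefore $1-\gamma(k,r)$. ∎

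When $k$ is much larger than $r$, the bound is close to $1-1/e$. We now show that the number of items also limits the loss, whatever $k$ is.

Fix $w\ge0$, and let each item $j$ order the blocks by nonincreasing $w^i_j$, with ties broken by index. An unassigned item is regarded as placed after all the blocks. Call a solution *stable* if, for every item, all the blocks that precede its place are busy. Any solution can be made stable by repeatedly moving an item to an earlier empty block, and no item loses profit in the process.

The next lemma is the counting argument of Asinowski, Keszegh and Miltzow [2, proof of Theorem 2] for house allocation. It remains valid when a block holds several items.

**Lemma 2.1.** *At most $n(1+\ln t)$ blocks are busy in at least one of $t$ given stable solutions.*

*Proof.* Call a block *private* if it is busy in exactly one of the solutions, and pick an item that it holds there. No item $j$ is picked twice. Otherwise the two blocks would be private to different solutions, and the one that comes first for $j$ would be busy in both, by stability. So there are at most $n$ private blocks, and some solution has at most $n/t$ of them. Remove it and repeat. The total is at most $n/t+n/(t-1)+\dots+n\le n(1+\ln t)$. ∎

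**Theorem 2.2.** *Every problem with $n$ items satisfies $\rho_r(P)\ge1-e^{1-r/n}$.*

*Proof.* We may assume $r>n$. Let $t=\lfloor e^{r/n-1}\rfloor\ge1$. Fix $w\ge0$ and $x\in P^{(r)}$, and let $z=\max_Pwx$.

Starting from $R_0=\emptyset$, define for $s=0,1,\dots$:

- the prices $\pi^s_j=\max\{w^i_j:i\notin R_s\}$, with $\pi_j^s=0$ if $R_s=[k]$;
- a solution $X_s$ that uses only blocks of $R_s$ and is optimal among these for the profits $w^i_j-\pi^s_j$;
- the set $J_s$ of the items that are unassigned in $X_s$;
- a stable solution $Y_{s+1}$ obtained from $X_s$ by the moves described above;
- the set $R_{s+1}$, consisting of $R_s$ and the busy blocks of $Y_{s+1}$.

Let $s\le t$. By Lemma 2.1, $|R_s|\le r$, and so $x^{R_s}\in P_{R_s}$. Outside $R_s$ we have $w^i_j\le\pi^s_j$. Together with the disjointness constraints, this gives

$$wx\le\sum_j\pi^s_j+\sum_{i\in R_s}\sum_j(w^i_j-\pi^s_j)x^i_j\le wX_s+\sum_{j\in J_s}\pi^s_j.\tag{1}$$

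All blocks outside $R_{s+1}$ are empty in $Y_{s+1}$. By stability, every item $j$ earns at least $\pi^{s+1}_j$ in $Y_{s+1}$. It also earns at least as much as in $X_s$. Therefore

$$z\ge wY_{s+1}\ge wX_s+\sum_{j\in J_s}\pi^{s+1}_j.\tag{2}$$

The prices do not increase with $s$, so (1) and (2) imply $wx-z\le\sum_j(\pi^s_j-\pi^{s+1}_j)$. Summing over $s=1,\dots,t$, and using (2) with $s=0$, we obtain

$$t\,(wx-z)\le\sum_j\pi^1_j\le z .$$

Hence $\rho_r(P)\ge1-1/(t+1)\ge1-e^{1-r/n}$. ∎

Theorem 2.2 says nothing for $r\le n$. The tight examples of Theorem 2.1 do not justify this, because they have far more items than blocks. We need examples in which the two numbers are proportional.

The idea of defeating inequalities of small support with sparse random instances is due to Arora, Bollobás, Lovász and Tourlakis [1]. The sampling argument below follows the use of limited independence by Benabbas, Georgiou, Magen and Tulsiani [3].

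**Lemma 2.2.** *Let $d$ be a prime and $\eta>0$. There are an integer $\Delta$ and a number $\delta>0$ with the following property. For every integer $\kappa\ge1$ there is a problem with $n=\kappa\Delta$ items, in which each item has profit 1 in exactly $d$ blocks, called incident with it, and profit 0 in the others, such that:*

*a) every set $R$ of at most $\max\{1,\delta n\}$ blocks has a random solution in which each block holds only incident items, each with probability $1/d$;*

*b) the optimum is at most $\big(1-(1-1/d)^d+\eta\big)n$.*

*Proof.* Let $\Delta$ be a power of $d$ with $d^2\ln\Delta<\eta^2\Delta$, and let $\mathbb F$ be the field with $\Delta$ elements. Put $\delta=1/(e^3d^5\Delta^3)$. Take $d$ layers of $\kappa$ blocks, and give each block one *slot* for each element of $\mathbb F$. In each layer, match the $n$ slots with the $n$ items by an independent uniformly random bijection. This defines the incidences.

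First, we choose the bijections. Say that an item is *shared* in $R$ if it is incident with at least two blocks of $R$. Let $1\le b\le\delta n$. We bound the probability that some set $R$ of $b$ blocks has at least $2b$ shared items. Choose $R$, then $2b$ items, then two layers for each of these items. In any layer, $m$ given items all fall in slots of $R$ with probability at most $(b/\kappa)^m$. So the probability is at most

$$\Big(\frac{ed\kappa}{b}\Big)^b\Big(\frac{e\kappa\Delta}{2b}\Big)^{2b}d^{4b}\Big(\frac b\kappa\Big)^{4b}=\Big(\frac{e^3d^5\Delta^2\,b}{4\kappa}\Big)^b\le4^{-b}.$$

These bounds sum to less than 1. We can therefore fix the bijections so that every nonempty $R$ with $|R|\le\delta n$ has fewer than $2|R|$ shared items.

Some block of such an $R$ is incident with fewer than $2d$ shared items. Put it last and repeat. This orders $R$ so that each block has at most $2d-1$ items in common with the earlier ones. The same is trivially true when $|R|=1$.

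Second, we define the blocks. For each block $i$ and slot $\alpha\in\mathbb F$, choose independently a uniformly random set $A_{i,\alpha}\subset\mathbb F$ of size $\Delta/d$. A polynomial $p$ over $\mathbb F$ of degree less than $2d$ *selects*, in block $i$, the items in the slots $\alpha$ with $p(\alpha)\in A_{i,\alpha}$. The list of block $i$ consists of the sets selected by all such polynomials.

Fix one polynomial for each block. The items are selected independently, each by at least one of its blocks with probability $1-(1-1/d)^d$. By Hoeffding's inequality [12], the number of selected items exceeds the bound in (b) with probability at most $\exp(-2\eta^2\kappa\Delta)$. There are $\Delta^{2d^2\kappa}$ choices of polynomials. By the choice of $\Delta$, the sets $A_{i,\alpha}$ can be fixed so that (b) holds.

It remains to prove (a). Process the blocks of $R$ in the order found above. When an item is met for the first time, it receives an *owner* among its $d$ blocks, possibly outside $R$.

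When block $i$ is processed, at most $2d-1$ of its items already have an owner. For each of their slots $\alpha$, prescribe a value $p(\alpha)$ that lies in $A_{i,\alpha}$ if and only if $i$ is the owner. Draw $p$ uniformly among the polynomials of degree less than $2d$ with these values. By interpolation, its value at each other slot is uniform on $\mathbb F$. So each new item is selected with probability $1/d$, and in that case its owner is $i$. Otherwise its owner is drawn uniformly among its other $d-1$ blocks.

Thus the owner of each item is uniform among its $d$ blocks, and each block of $R$ selects exactly the items that it owns. The selected sets are disjoint, which proves (a). ∎

**Theorem 2.3.** *For every $\eta>0$ there is $\delta'>0$ such that, for every $n$, some problem with $n$ items satisfies $\rho_r(P)\le1-1/e+\eta$ for all $1\le r\le\delta'n$.*

*Proof.* Choose a prime $d$ with $(1-1/d)^d\ge1/e-\eta/2$. Apply Lemma 2.2 with $\eta/2$, and put $\delta'=\delta/2$. We may assume $\delta'n\ge1$, so $\kappa=\lfloor n/\Delta\rfloor$ satisfies $\kappa\Delta\ge n/2$. Let $x$ be equal to $1/d$ on the incident pairs and to 0 elsewhere. It has profit $\kappa\Delta$, and by (a) it lies in $P^{(r)}$. The claim follows from (b). ∎

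We next show that the exponential rate in Theorem 2.2 is correct, up to the constant in the exponent. We replace each item of Lemma 2.2 by a gadget with about $4^D$ items and $D4^{D-1}$ blocks. The gadget acts like the original item, but a subproblem can evade it unless it contains more than half of those blocks. Its layered design was suggested by the recursive preference lists of Henze, Jaume and Keszegh, described in [2, Example 8].

**Theorem 2.4.** *There are constants $c,C>0$ such that, for all integers $D\ge1$ and $n\ge C4^D$, some problem with $n$ items satisfies $\rho_r(P)\le1-8^{-D-1}$ for all $1\le r\le cnD$.*

*Proof.* Take the *base problem* of Lemma 2.2 with $d=2$ and $\eta=1/20$. Put $C=2\Delta$, $c=\delta/64$ and $\kappa=\lfloor n/(C4^D)\rfloor$. The base problem has $n_0=\kappa\Delta\ge n/4^{D+1}$ items, and its optimum is at most $4n_0/5$.

*The gadget.* Replace each base item by two items $a$ and $b$, one in each of its two base blocks, both of profit 1. Add a private set of items $V=\{0,1,2,3\}^D$. This gives $n_0(4^D+2)\le n$ items in all.

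Call $\{0,1\}$ and $\{2,3\}$ the two *halves*. For $h\in V$, let $K_h$ be the set of the $3^D$ points $v$ such that, for every $t$, either $v_t=h_t$ or $v_t$ lies in the half not containing $h_t$. The *level* of $v\in K_h\setminus\{h\}$ is the first coordinate in which $v$ differs from $h$. There are $2\cdot3^{D-t}$ points of level $t$.

Put $\theta_t=2^{D+1-t}$. The gadget has the following blocks.

- For each $t\in[D]$ and each *line* of direction $t$, that is, each set of four points that agree outside coordinate $t$, there is one block. Its list consists of the two halves of the line, and each item earns $\theta_t$.
- The block $M$ has the list $(V\setminus K_h)\cup\{h\}$, $(V\setminus K_h)\cup\{a\}$, for all $h\in V$. Each item earns $\theta_1$.
- The block $T$ holds a single item of $V\cup\{b\}$, which earns 1.

For each $h$ we define two *standard configurations*. In both, $M$ holds $V\setminus K_h$, and each point of level $t$ is held by the line of direction $t$ through it. In addition:

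- in type A, $M$ holds $h$ and $T$ holds $b$, so that $a$ is free;
- in type B, $M$ holds $a$ and $T$ holds $h$, so that $b$ is free.

All of them are feasible and have the same profit

$$W=\theta_1(4^D-3^D+1)+g+1,\qquad\text{where } g=\sum_{t=1}^D2\cdot3^{D-t}\theta_t .$$

Since $g\le\theta_1(3^D-1)$, we have $W\le8^D+1$.

Let $x$ be equal to $1/2$ on the incident pairs of the base blocks, and to the average of the standard configurations in each gadget. It satisfies the disjointness constraints and has profit $n_0(W+1)$.

*The integer optimum.* We claim that a gadget earns at most $W$, and at most $W-1$ if both $a$ and $b$ are held by base blocks. Given a solution, choose $h$ so that the set held by $M$ is contained in one of the two listed sets for $h$. Give price $\theta_1$ to the points outside $K_h$, price $\theta_t/2$ to the points of level $t$, and price 0 to $h$, $a$ and $b$. The prices sum to $\theta_1(4^D-3^D)+g/2$. The profit of the gadget is at most this sum plus the *surplus* of its blocks, that is, their profit minus the price of what they hold.

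Points outside $K_h$ give no positive surplus in any block. Exactly $3^{D-t}$ lines of direction $t$ contain a point of $K_h$ that agrees with $h$ in the first $t$ coordinates. One half of such a line consists of that point and a point outside $K_h$. The other half consists of two points of level $t$. In either case the surplus is at most $\theta_t$. On every other line of direction $t$, all points of $K_h$ have level less than $t$, hence price at least $\theta_t$. So the total surplus of the lines is at most $\sum_t3^{D-t}\theta_t=g/2$.

The surplus of $M$ is $\theta_1$ if it holds $a$ or $h$, and 0 otherwise. The surplus of $T$ is 1 if it holds $b$ or $h$, and at most 0 otherwise. Adding up gives the bound $W$. If $a$ and $b$ are both unavailable, at most one of $M$ and $T$ has positive surplus. This proves the claim.

Consequently, the profit of a solution is at most $n_0W$ plus the number of base items of which some copy is held by a base block. Those items are covered by a solution of the base problem. The optimum is therefore at most $n_0(W+4/5)$.

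*The point $x$ lies in $P^{(r)}$.* Let $|R|\le r\le cnD$. Call a gadget *heavy* if $R$ contains more than half of its $D4^{D-1}$ lines. Let $B$ be the set of the base blocks adjacent to heavy gadgets. Then

$$|B|\le\frac{4r}{D4^{D-1}}\le\delta n_0 .$$

Draw the sets of the blocks in $B$ jointly by Lemma 2.2(a). Draw the set of every other base block independently, by the same statement for a single block. We now fill in each gadget.

If both of its base blocks are in $B$, exactly one of $a$ and $b$ is taken, each with probability $1/2$. Use type A or type B accordingly, with $h$ uniform.

Otherwise $a$ and $b$ are taken independently, each with probability $1/2$, and the gadget is not heavy. In some direction, at least half of the lines are outside $R$. So we can choose a set $H$ of exactly $4^D/2$ points, partitioned into pairs $\{h,\bar h\}$ that lie in opposite halves of a line outside $R$. In the standard configurations for $h$, the point $\bar h$ is held by that line. Proceed as follows.

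| Taken by base blocks | Type | $h$ uniform in | Change to the configuration |
|---|---|---|---|
| $a$ only | A | $V\setminus H$ | none |
| $b$ only | B | $V\setminus H$ | none |
| both | A | $H$ | $\bar h$ leaves its line and replaces $b$ in $T$ |
| neither | B | $H$ | $b$ replaces $h$ in $T$ |

Each row is feasible and has probability $1/4$. The type and $h$ are independent and uniform, so $M$ and all the lines in $R$ have the expectations given by $x$. The block $T$ holds $b$ with probability $1/2$, and each point of $V$ with probability $1/(2\cdot4^D)$, again as in $x$. We have built a random solution whose restriction to $R$ has expectation $x^R$. Hence $x\in P^{(r)}$, and

$$\rho_r(P)\le\frac{W+4/5}{W+1}\le1-\frac1{5(8^D+2)}\le1-8^{-D-1}.\qquad∎$$

We can now state the main result. Let $r^*(n,\varepsilon)$ be the least $r\ge1$ such that $\rho_r(P)\ge1-\varepsilon$ for all problems with $n$ items and any number of blocks.

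**Corollary 2.1.** *If $\varepsilon\ge1/e$, then $r^*(n,\varepsilon)=1$. For every $\varepsilon_0<1/e$ there is $c'>0$ such that, whenever $1/n\le\varepsilon\le\varepsilon_0$,*

$$c'\,n\ln\frac1\varepsilon\ \le\ r^*(n,\varepsilon)\ \le\ \Big\lceil n\Big(1+\ln\frac1\varepsilon\Big)\Big\rceil .$$

*Proof.* The first statement holds because $\gamma(k,1)>1-1/e$. The upper bound is Theorem 2.2.

If $\varepsilon\ge1/64$, the lower bound follows from Theorem 2.3 with $\eta=(1/e-\varepsilon_0)/2$. Otherwise, let $D\ge1$ be the largest integer with $8^{-D-1}>\varepsilon$. Then $\log_8(1/\varepsilon)\le D+2\le3D$ and $4^D<n^{2/3}$. For $n\ge C^3$, Theorem 2.4 applies and gives $r^*(n,\varepsilon)>cnD$. For $n<C^3$, the quantity $n\ln(1/\varepsilon)$ is bounded, and it is enough to decrease $c'$. ∎

### 2.1. Extensions

The guarantees also hold for the generalized upper bounds considered in [8]. Let each $S_i$ be a finite subset of $\mathbb Z^n_+$ that contains the unit vectors and is closed under decreasing entries. Replace the disjointness constraints, in $P$, $P_R$ and $P^{(r)}$, by $\sum_ix^i_j\le u_j$, where the $u_j$ are positive integers.

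**Theorem 2.5.** *In this setting, with $U=\sum_ju_j$ and $1\le r\le k$,*

$$\rho_r(P)\ge\max\big\{\gamma(k,r),\ 1-e^{1-r/U}\big\}.$$

*Proof.* For the first bound, round as in Theorem 2.1 and keep, for each item $j$, the $u_j$ most profitable units drawn. Let $N_g\le u_j$ be the number of units drawn by $T\cap G_g$. The number of units kept in $T=\{i:w^i_j>\theta\}$ is

$$\min\Big\{u_j,\sum_gN_g\Big\}\ \ge\ u_j\Big(1-\prod_g\Big(1-\frac{N_g}{u_j}\Big)\Big).$$

Given the partition, the $N_g$ are independent. The rest of the proof applies with $a$ and $X_g$ divided by $u_j$.

For the second bound, regard item $j$ as $u_j$ units, and define moves and stability for units. In the proof of Lemma 2.1, item $j$ can be picked in only one of the solutions, and there at most $u_j$ times. So the lemma holds with $U$ in place of $n$. The proof of Theorem 2.2 then applies with all sums of prices taken over units. ∎

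Closure under subsets cannot be replaced by the weaker condition of [8] that the empty set and the singletons be feasible. In the example of Theorem 2.1 with $m\ge2k$, allow only the empty set, the singletons and the sets $A_{t,c}$ themselves. The fractional point still lies in $P^{(r)}$. Two sets $A_{t,c}$ with different $t$ intersect, so the optimum is at most $rn/k+k$. As $m\to\infty$, the upper bound on the ratio tends to $r/k$.

## 3. Applications

In this section we interpret the results for two standard ways of strengthening block structured formulations.

### 3.1. Aggregation of blocks

The Dantzig–Wolfe bound of a block structured problem is the optimum over $P^{(1)}$. It can be strengthened by partitioning the blocks into $m$ groups and convexifying each group. This guarantees the ratio $1-(1-1/m)^m$ of [10]. To see it, keep the partition fixed in the proof of Theorem 2.1 and use $\prod_g(1-X_g)\le(1-a/m)^m$. The ratio is tight, as shown by the example for $m$ blocks and $r=1$, with one profitable block in each group.

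If $r$ divides $k$ and $m=k/r$, this ratio equals $\gamma(k,r)$. Hence, in the worst case, convexifying all $\binom kr$ groups of $r$ blocks is no better than convexifying $k/r$ disjoint ones. If $r$ does not divide $k$ and $m=\lceil k/r\rceil$, overlapping groups are strictly better, by the arithmetic–geometric mean inequality. For $k=3$ and $r=2$ the two ratios are $3/4$ and $7/9$.

By Theorem 2.3, no choice of groups of $o(n)$ blocks improves the asymptotic guarantee $1-1/e$ for general independence systems. This remains true if the groups overlap and are chosen after seeing the objective.

### 3.2. The Multiple Knapsack Problem

Facets that involve several knapsacks have been studied by Gottlieb and Rao [11] and by Ferreira, Martin and Weismantel [9]. Theorems 2.1 and 2.2 apply to this problem, also when weights and profits depend on the knapsack. If an item does not fit in a knapsack, add the corresponding singleton with profit zero.

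Therefore the facets on at most $r$ of the $k$ knapsacks, together with the assignment constraints, give a ratio of at least $\gamma(k,r)$. Those on at most $\lceil n(1+\ln(1/\varepsilon))\rceil$ knapsacks give a ratio of at least $1-\varepsilon$, however many knapsacks there are.

The same two statements hold for $k$ disjoint stable sets, where the items are the nodes of a graph. They also hold for $k$ disjoint matchings, not required to be perfect, where the items are the edges and the blocks are described by Edmonds' inequalities [4].

We do not claim the lower bounds for these special blocks. For knapsacks, Theorem 2.3 is in fact false, since Feige and Vondrák [7] prove a ratio above $1-1/e$ by an absolute constant already for $r=1$. Whether the order $n\log(1/\varepsilon)$ is necessary for knapsacks when $\varepsilon$ is small is not settled here.
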